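# The Processing Order in Front Descent Algorithms: Counterexamples and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front Descent methods approximate the Pareto front of $m$ smooth objectives in $n$ variables by a list of points. Lapucci, Mansueto and Pucci proved that the whole list is $\epsilon$-stationary in all but $\mathcal O(\epsilon^{-m})$ iterations, provided that each iteration starts from a least stationary point. We study how far this requirement can be relaxed. First, it cannot be replaced by random shuffling: on a fixed strongly convex bi-objective problem, with zero refinement thresholds and suitable initial lists, set-wise convergence fails with probability arbitrarily close to one. Then, we consider all ordering rules, deterministic or randomized, that inspect at most $q$ additional Jacobians per iteration. On nonconvex problems, rules that see only objective and stationarity values admit no iteration bound independent of the list size. Rules that also see the decision variables need $\Omega(\epsilon^{-n/2}/(q+1))$ iterations; for deterministic rules, this happens already with lists of $2q+4$ points. Finally, we give a rule that matches this lower bound for fixed $q$, $n\ge 2m$ and sufficiently small thresholds.

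**Key words.** Multi-objective optimization; Front Descent; Worst-case complexity; Lower bounds

## 1. Introduction

We consider the unconstrained multi-objective problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^\top,\tag{1.1}$$

where $m\ge2$ and the objectives have Lipschitz continuous gradients.

The first descent methods for (1.1) compute one Pareto-stationary point [5, 6]. Front methods [2, 7] maintain instead a list $X^k$ of mutually nondominated points. An iteration visits these points in turn, refines each of them by a common descent step, and generates new points by descent steps for subsets of the objectives. Dominated points are discarded at once, even if their turn has not yet come.

For the general Front Descent (FD) framework, Lapucci, Mansueto and Pucci [8] obtained guarantees for the entire list. The worst stationarity value $\Theta(X^k)$ in the list tends to zero, and it is below $-\epsilon$ in only $\mathcal O(\epsilon^{-m})$ iterations. These results assume that a least stationary point is processed first in every iteration. Finding such a point requires the Jacobians at all points of the list, including those that would be discarded unprocessed.

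A remark in [8, Section 5.2] explains the purpose of the assumption: a nonstationary point might be replaced by a slightly better one, again and again, just before its turn. That remark gives no example and regards the behavior as unlikely in practice. All our constructions start from the mechanism it describes.

Later work extends the set-wise analysis to bound constraints [10] and gives related bounds for derivative-free [9] and high-order methods [3]. The main method of [3] avoids the issue by postponing the filtering to the end of the iteration. Oracle lower bounds are available for computing a single stationary point [13]. To our knowledge, no counterexample or lower bound concerning the order in FD has appeared. In particular, it was not known whether random shuffling, a diversity criterion or a small sample of Jacobians could replace the assumption.

Our contributions are as follows.

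1. **Random order fails under strong convexity** (Theorem 4.1). On one smooth strongly convex problem with $m=2$ and $n=3$, FD with zero thresholds and a fresh uniform permutation in every iteration keeps $\Theta(X^k)$ bounded away from zero with positive probability. For suitable initial lists, the probability is arbitrarily close to one. This holds for steepest descent and for Newton directions.

2. **Limited look-ahead has a dimension-dependent price** (Theorem 5.1). Suppose that a rule may inspect $q$ additional Jacobians per iteration. If it sees only objective values, stationarity values and the history of the list, its worst-case complexity on a fixed class of nonconvex problems is infinite. If it also sees the decision variables, it needs $\Omega(\epsilon^{-n/2}/(q+1))$ iterations. These bounds hold for all refinement directions and thresholds, when exploration starts with the first two single objectives.

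3. **The exponent $n/2$ is sharp for $n\ge2m$** (Theorem 5.5 and Corollary 5.6). For sufficiently small thresholds, a deterministic rule achieves $\mathcal O(\epsilon^{-n/2}/(q+1)+\epsilon^{-m})$, also when $q=0$. For convex objectives, a variant has a bound independent of $n$.

Section 2 recalls the framework, and Section 3 defines ordering rules. Section 4 deals with random order. Section 5 contains the lower bounds (Section 5.1) and the upper bounds (Section 5.2). Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic concepts

Inequalities between vectors are componentwise. A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. Two points are *incomparable* if neither $F(x)\le F(y)$ nor $F(y)\le F(x)$.

For a nonempty $I\subseteq\{1,\dots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the solution and the optimal value of

$$\min_{d\in\mathbb R^n}\ \max_{j\in I}\ \nabla f_j(x)^\top d+\tfrac12\|d\|^2 .$$

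We omit $I$ when it contains all indices, and we write $\mathcal D(x,d)=\max_j\nabla f_j(x)^\top d$. By duality [6], $-v^I(x)$ is the element of least norm in $\operatorname{conv}\{\nabla f_j(x):j\in I\}$. Moreover, $\theta(x)=-\frac12\|v(x)\|^2$ and $\mathcal D(x,v(x))=-\|v(x)\|^2$. If the gradients are $L$-Lipschitz, then so is $x\mapsto\|v(x)\|$, being a minimum of $L$-Lipschitz functions.

For strongly convex objectives, the *Newton direction* [5] minimizes $\max_j\{\nabla f_j(x)^\top d+\frac12d^\top\nabla^2f_j(x)d\}$.

For a finite set $X$, we put $\Theta(X)=\min_{x\in X}\theta(x)$.

### 2.2. Front Descent

We recall the method of [8]. To *insert* a point in a list means to add it and to delete the points it dominates.

**Algorithm 2.1 (Front Descent).** The data are a finite set $X^0$ of mutually nondominated points, parameters $\alpha_0,\Gamma_1,\Gamma_2>0$ and $\delta,\gamma\in(0,1)$, and thresholds $\sigma_k\ge0$. Stepsizes belong to $\{\alpha_0,\alpha_0\delta,\alpha_0\delta^2,\dots\}$.

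At iteration $k$, set $\hat X=X^k$ and *visit* each $x\in X^k$ once. If $x\notin\hat X$, skip it. Otherwise, *process* it as follows.

1. *Refinement.* If $\theta(x)\ge-\sigma_k$, set $z=x$. Otherwise, compute a tentative direction $d$, and replace it by $v(x)$ unless $\mathcal D(x,d)\le-\Gamma_1\|v(x)\|^2$ and $\|d\|\le\Gamma_2\|v(x)\|$. Then set $z=x+\alpha d$, with the largest stepsize satisfying $F(x+\alpha d)\le F(x)+\gamma\alpha\mathcal D(x,d)\mathbf 1$, and insert $z$ in $\hat X$.
2. *Exploration.* For each nonempty $I\subsetneq\{1,\dots,m\}$ with $\theta^I(z)<0$, as long as $z\in\hat X$, insert $z+\alpha v^I(z)$. Here $\alpha$ is the largest stepsize such that no $y\in\hat X$ satisfies $F(y)\le F(z+\alpha v^I(z))$.

After the last visit, set $X^{k+1}=\hat X$.

The enumeration of the subsets is left unspecified in [8]. Throughout this paper it begins with $\{1\},\{2\}$. All computations are exact.

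The list $\hat X$ always consists of mutually nondominated points, and the region $F(\hat X)+\mathbb R^m_+$ never shrinks. Hence, for any $x_0\in X^0$, the list stays in

$$\mathcal L(x_0)=\bigcup_{j=1}^m\{x: f_j(x)\le f_j(x_0)\}.$$

**Definition 2.2.** For given $n$ and $m$, the class $\mathcal P(L,R,\Delta)$ consists of the instances $(F,X^0)$ such that all gradients are $L$-Lipschitz and, for some $x_0\in X^0$, the set $\mathcal L(x_0)$ lies in a ball of radius $R$ and $F(\mathcal L(x_0))$ lies in an axis-parallel cube of side $\Delta$. For a run of FD, we write

$$N_\epsilon=|\{k:\Theta(X^k)<-\epsilon\}|.$$

The following lemma is the hypervolume argument of [4, 8], in a form that does not refer to the order. Let $\underline\Gamma=\min\{1,\Gamma_1\}$, $\overline\Gamma=\max\{1,\Gamma_2\}$ and

$$\varrho=2\gamma\underline\Gamma\,\min\left\{\alpha_0,\ \frac{2\delta(1-\gamma)\underline\Gamma}{L\overline\Gamma^2}\right\}.$$

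**Lemma 2.3.** *Let $t>0$. A run of FD on an instance in $\mathcal P(L,R,\Delta)$ performs at most $(\Delta/(\varrho t))^m$ refinement line searches from points with $\theta(x)\le-t$.*

*Proof.* By the descent lemma, the Armijo test holds whenever $\alpha\le2(1-\gamma)\underline\Gamma/(L\overline\Gamma^2)$. Each such refinement therefore gives $F(z)\le F(x)-\varrho t\mathbf 1$. The open cube with corners $F(x)-\varrho t\mathbf 1$ and $F(x)$ is disjoint from $F(\hat X)+\mathbb R^m_+$ before the step, because $x$ is nondominated. It is contained in this region from then on. Thus these cubes are pairwise disjoint, and they lie in a cube of side $\Delta$. ∎

If a point of $\arg\min_{x\in X^k}\theta(x)$ is always visited first and $\sigma_k\le\epsilon$ for all $k$, we recover the bound of [8] in the form

$$N_\epsilon\le\left(\frac{\Delta}{\varrho\epsilon}\right)^m.\tag{2.1}$$

It depends neither on $n$ nor on the size of the lists.

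## 3. Ordering Rules

**Definition 3.1.** An *ordering rule with budget $q\in\{0,1,2,\dots\}$* chooses, before each visit, the next unvisited point of $X^k$. It may use random bits and everything computed so far, including the coordinates and objective values of all generated points and the Jacobians at processed points. In iteration $k$, it may also *inspect* at most $q$ points of $X^k$, that is, obtain their Jacobians.

The rule is an *objective-space rule* if it uses only random bits, the objective values, the history of the list (which point generated or deleted which, and when), and the values of $\theta$ at processed or inspected points.

Oldest-first, newest-first and uniformly random order are objective-space rules with budget $0$. So is sorting by one objective, by crowding distance or by hypervolume contribution. Starting from the least stationary of $q$ sampled points is an objective-space rule with budget $q$. The rule of [8] inspects the whole list.

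Some simple rules already fail in one dimension.

**Example 3.2.** Let $f_1(x)=\frac34(x-1)^2$, $f_2(x)=\frac14x^2$, $\alpha_0=1$, $\gamma\le\frac12$ and $X^0=\{x_0\}$ with $x_0\in(-1,0)$. The thresholds are arbitrary, and refinement uses $v(x)$.

Every point of $(-1,0)$ is incomparable with every point of $(\frac32,2)$. Both objectives decrease on the first interval and increase on the second. Processing $x\in(-1,0)$ gives $z\in\{x,x/2\}$. The first exploration step inserts $y=(3-z)/2\in(\frac32,2)$, which deletes the point $y$ of the previous iteration. The second inserts $z/2$, which deletes $z$.

If the newest point is visited first, or the list is sorted by increasing $f_2$, then $y$ is never processed. Since both derivatives at $y$ exceed $\frac34$, we have $\Theta(X^k)<-9/32$ for all $k\ge1$.

**Remark 3.3.** Random order repairs this example. More generally, suppose that $|X^k|\le K$ and $\sigma_k\le\epsilon$ for all $k$. A uniformly random order starts from a least stationary point with conditional probability at least $1/K$. Lemma 2.3 then gives $\mathbb E N_\epsilon\le K(\Delta/(\varrho\epsilon))^m$. A counterexample for random order must therefore use the growth of the list.

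## 4. Failure of Convergence under Random Order

In this section, each iteration visits $X^k$ in a fresh, uniformly random order.

**Theorem 4.1.** *Let $\alpha_0=1$, $\delta=\frac12$, $\gamma\in(0,\frac12)$ and $\sigma_k=0$ for all $k$. Let the tentative directions be steepest descent or Newton directions. There exist $\kappa>0$ and a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^2$, with strongly convex components and Lipschitz gradients, such that the following holds. For every $N\ge1$, there is an initial list of $N$ points for which the event*

$$\Theta(X^k)\le-\kappa^2/2\quad\text{for all }k\ge1$$

*has positive probability, and this probability is at least $1-164/N$.*

The list will contain one point that is far from stationary, and exponentially many others whose exploration steps can replace it. We first construct the problem, then describe the run, and finally estimate the probability.

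### 4.1. The problem

We write $x=(p,w,u)$ and $G=[\frac2{25},\frac1{10}]$. Let $\phi_2(p)=\frac9{20}p^2$. Choose $\phi_1\in C^\infty(\mathbb R)$ with $\phi_1''>0$ and

$$\phi_1'(p)=\tfrac9{10}(p-1)\quad\text{for }p\notin(\tfrac1{20},\tfrac25),\qquad \phi_1'(p)=p-\tfrac45\quad\text{for }p\in G.$$

This is possible because the prescribed values at $\frac1{20},\frac2{25},\frac1{10},\frac25$ are $-0.855<-0.72<-0.7<-0.54$. Both functions are $\mu$-strongly convex for some $\mu>0$.

Let $h(u)=\frac92u^2+\cos u-1$. This function is even, $h(0)=0$ and $8\le h''\le10$. Let $\psi\in C^\infty(\mathbb R^2)$ have compact support in $(\frac7{10},\frac9{10})\times\mathbb R$ and satisfy $\psi(p,w)=w$ near $(\frac45,0)$. We set

$$f_j(p,w,u)=\phi_j(p)+\tfrac12w^2+\kappa\psi(p,w)+h(u),\qquad j=1,2,$$

with $\kappa>0$ so small that both objectives are strongly convex. Their Hessians are bounded.

We call a point $(\frac45,0,u)$ an *outlier*. At an outlier $\partial_wf_1=\partial_wf_2=\kappa$, so $\theta\le-\kappa^2/2$.

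The other points of the list will have $w=0$ and first coordinate in

$$J=(0,\tfrac1{20}]\cup G\cup[\tfrac25,\tfrac9{20}]\cup[\tfrac9{10},1).$$

Define maps $A,B:J\to J$ by

$$A(p)=\begin{cases}p/2+2/5,&p\in G,\\ p/10+9/10,&p\notin G,\end{cases}\qquad B(p)=p/10 .$$

Choose $N$ distinct *roots* in $[0.08,0.085]\subset G$. They generate a binary forest in which the children of a node $p$ are $A(p)$ and $B(p)$. Nodes lying in $G$ are called *guards*.

Both maps shrink distances by a factor of at most $10$. The sets $A(J)$ and $B(J)$ are at positive distance from each other and from the roots. Given two different nodes, we can remove their common final maps until the last maps differ or one node is a root. It follows that, for some $c=c(N)>0$,

$$\text{the nodes of depth at most }k\text{ and the number }\tfrac45\text{ are pairwise at least }c\,10^{-k}\text{ apart.}\tag{4.1}$$

A guard that is not a root equals $B(p)$ for a node $p\ge\frac9{10}$. Hence the parents of such guards are distinct, and none of them is a guard.

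### 4.2. The sequence of lists

**Lemma 4.2.** *There is $\bar u>0$ with the following property. If $p\in J$ and $0<|u|\le\bar u$, refinement maps $(p,0,u)$ to $z=(p,0,u')$, where*

$$|u|^3/50\le|u'|\le|u|^3/20.\tag{4.2}$$

*For $\alpha\in\{1,\frac12\}$, the trial point $z+\alpha v^{\{j\}}(z)$ is $(p-\alpha\phi_j'(p),0,u'')$, where*

$$3|u'|\le|u''|\le8|u'|.\tag{4.3}$$

*Proof.* At $(p,0,u)$ we have $\nabla f_j=(\phi_j'(p),0,h'(u))$ with $\phi_1'(p)<0<\phi_2'(p)$, and the Hessians are diagonal. Thus $v=(0,0,-h'(u))\neq0$, and the Newton direction is $(0,0,-h'(u)/h''(u))$.

Along $v$, the Armijo residual of both objectives is

$$h(u-\alpha h'(u))-h(u)+\gamma\alpha h'(u)^2=64\alpha(4\alpha-1+\gamma)u^2+\mathcal O(u^4).$$

For small $u$, the steps $1,\frac12,\frac14$ are rejected and $\frac18$ is accepted. This gives $u'=-(u-\sin u)/8=-u^3/48+\mathcal O(u^5)$.

The unit Newton step gives $u'=(\sin u-u\cos u)/(9-\cos u)=u^3/24+\mathcal O(u^5)$. Its residual is $(8\gamma-4)u^2+\mathcal O(u^4)<0$, so it is accepted. Hence (4.2) holds whichever direction is used.

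Finally, $u''=-(8\alpha-1)u'-\alpha(u'-\sin u')$, which gives (4.3). ∎

The first coordinates of the trial points are now explicit. For $I=\{2\}$, the unit step leads to $B(p)$. For $I=\{1\}$ and $p\notin G$, it leads to $A(p)$. For $I=\{1\}$ and $p\in G$, the unit step produces an outlier and the half step leads to $A(p)$.

Put $\ell_k=8(u_0/8)^{3^k}$ and $r_k=u_0^{3^k}$. Choose $u_0\in(0,\min\{\bar u,\frac13\}]$ so small that

$$5r_k^2<\tfrac\mu2\,c^2\,100^{-(k+1)}\qquad\text{for all }k\ge0.\tag{4.4}$$

Note that $\ell_0=r_0=u_0$, $\ell_k^3/50\ge\ell_{k+1}$ and $r_{k+1}<\ell_k$. The initial list consists of the points $(p,0,u_0)$, where $p$ is a root.

**Lemma 4.3.** *Consider a run in which no outlier is visited before a point at a guard has been processed in the same iteration. Then the following hold for all $k$.*

*(a) $X^k$ contains exactly one point $(a,0,u_a)$ for each node $a$ in a set of "occupied" nodes. These have depth at most $k$, include the roots, and are closed under taking parents. The only other point of $X^k$ is one outlier, present for $k\ge1$.*

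*(b) Every point of $X^k$ satisfies $\ell_k\le|u|\le r_k$.*

*(c) If $b$ is an occupied child of $a$, then $|u_b|\ge3|u_a|$.*

*(d) In iteration $k$, occupied nodes stay occupied. The point at $a$ is processed if $a$ is a root or if it is visited before the point at its parent. In that case $B(a)$ is occupied in $X^{k+1}$, and so is $A(a)$ if $a\notin G$. The first processed guard deletes the outlier of $X^k$.*

*Proof.* Items (a)–(c) hold for $k=0$. We assume them for $k$ and follow iteration $k$.

For $0<p<p'<1$, strong convexity shows that both $\phi_1(p)-\phi_1(p')$ and $\phi_2(p')-\phi_2(p)$ are at least $\frac\mu2(p'-p)^2$. Every point considered below has objective values $\phi_j(p)+h(u)$, with $0\le h(u)\le5r_k^2$. Its first coordinate is $\frac45$ or a node of depth at most $k+1$. By (4.1) and (4.4), two such points with different $p$ are incomparable. Two points with the same $p$ are ordered by $|u|$.

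Suppose that the point at $a$ is processed. By Lemma 4.2, its trial points satisfy $|u''|\le\frac25|u_a|^3$. If a child $b$ of $a$ is occupied, its current point is the point of $X^k$ or its refinement. In both cases, this point has

$$|u|\ge\tfrac1{50}|u_b|^3\ge\tfrac{27}{50}|u_a|^3>\tfrac25|u_a|^3 .$$

Thus every trial point at a child is accepted, and it replaces the current point there, if any.

At the first processed guard, the unit step for $I=\{1\}$ has $|u''|\le r_{k+1}<\ell_k$. It is accepted and deletes the outlier of $X^k$. At a later guard, the unit step either replaces the current outlier or is rejected. In the latter case, the half step is accepted at $A(a)$. An unvisited point at a node can only be deleted by a trial point from its parent. This proves (d), and (a) for $k+1$.

Every point of $X^{k+1}$ was created in iteration $k$. It therefore has $\ell_k^3/50\le|u|\le\frac25r_k^3$, which gives (b).

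Let $u_a^+$ denote the last coordinate at node $a$ in $X^{k+1}$. If $a$ was occupied in $X^k$, then $|u_a^+|\le|u_a|^3/20$. Indeed, its point was either refined, or replaced by a trial point with $|u''|\le\frac25(|u_a|/3)^3$.

Now let $b$ be a child of $a$ that is occupied in $X^{k+1}$. If its point is a trial point from $a$, then $|u_b^+|\ge3|u_a^+|$ by (4.3). Otherwise, it is the refinement of the old point at $b$, and $|u_b^+|\ge\frac{27}{50}|u_a|^3\ge3|u_a^+|$. This proves (c). ∎

### 4.3. Proof of Theorem 4.1

We generate each permutation by giving the points independent uniform time stamps in $[0,1]$. Consider an *auxiliary run* that uses the same stamps at the nodes but always visits the outlier last. Lemma 4.3 applies to it, since the roots are guards.

Let $t_k$ be the stamp of the first guard processed in iteration $k$ of the auxiliary run. The true and auxiliary runs coincide as long as the stamp of the outlier exceeds $t_k$. The outlier stamps are independent of the auxiliary run. Hence the event in the theorem has probability at least

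$$\mathbb E\prod_{k\ge1}(1-t_k).\tag{4.5}$$

Let $Y_k\ge N$ be the number of occupied guards in $X^k$ in the auxiliary run. With probability at least $t-t^2/2\ge t/2$, a given guard has a stamp below $t$ and precedes its parent, if it has one. These events are independent, because the guard–parent pairs are disjoint. By Lemma 4.3(d),

$$\mathbb E[t_k\mid X^k]\le\int_0^1(1-t/2)^{Y_k}\,dt\le\frac2{Y_k}.\tag{4.6}$$

We next bound $Y_k$ from below. Starting from a guard, apply $B$, then either $A$ or $B$, then $A$, then $B$. The result is a guard, and none of the three intermediate nodes is a guard. With $\nu=\lfloor k/16\rfloor$, we obtain $N2^\nu$ guards of depth $4\nu\le k/4$ whose paths from the roots never apply $A$ at a guard.

Fix one of these paths. By Lemma 4.3(d), in each iteration its occupied part grows by one node with conditional probability at least $\frac12$, until the path is full. By Hoeffding's inequality, its last node is unoccupied in $X^k$ with probability at most

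$$\mathbb P\big(\operatorname{Bin}(k,\tfrac12)<k/4\big)\le e^{-k/8}.$$

Markov's inequality, applied to the number of unoccupied last nodes, gives $\mathbb P(Y_k<N2^{\nu-1})\le2e^{-k/8}$. Together with (4.6), this yields

$$\sum_{k\ge1}\mathbb E\,t_k\le\frac4N\sum_{k\ge1}\left(2^{-\lfloor k/16\rfloor}+e^{-k/8}\right)\le\frac{164}N .$$

Thus (4.5) is at least $1-164/N$. Moreover, almost surely $\sum_kt_k<\infty$ and every $t_k<1$. The product in (4.5) is then positive, and so is its expectation. ∎

**Remark 4.4.** For $N=1$, the oldest-first order always starts from the root, whose refined point is inserted first. Lemma 4.3 applies, so this order fails on the same problem. In all these failing runs, the outliers converge to the nonstationary point $(\frac45,0,0)$.

## 5. Complexity Analysis

We now consider all rules with a given budget.

### 5.1. Lower bounds

**Theorem 5.1.** *For every $\alpha_0>0$, there are $L,\epsilon_0>0$ with the following property. Let $m,n\ge2$, $q\ge0$, $0<\epsilon\le\epsilon_0$ and*

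$$M=\left\lfloor\frac1{18\alpha_0\sqrt\epsilon}\right\rfloor^n .$$

*Let the other parameters, the thresholds and the tentative directions of FD be arbitrary, and fix an ordering rule with budget $q$. In each of the following cases, there is a $C^\infty$ instance in $\mathcal P(L,3\sqrt n,1)$ on which*

$$\Theta(X^k)<-\epsilon\qquad\text{for all }k=0,\dots,T\tag{5.1}$$

*holds with probability at least $\frac12$:*

*(i) the rule is an objective-space rule, and $T$ is any positive integer;*

*(ii) the rule is arbitrary, and $T=\lfloor M/(2q+2)\rfloor$;*

*(iii) the rule is deterministic, and $T=\lfloor M/(q+2)\rfloor-3\ge0$.*

*In case (iii), the instance also satisfies $|X^k|=2q+4$ for all $k\le T$.*

As in [1], we prescribe values and gradients at finitely many points and then interpolate. We hide the nonstationary points by the standard resisting-oracle [11] and averaging [15] arguments. The part specific to FD is a list that deletes and regenerates all its possibly nonstationary points in every iteration, whichever stationary point is visited first.

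**Sites.** Let $r=9\alpha_0\sqrt\epsilon$, with $\epsilon_0$ so small that $r\le\frac12$. For $i=1,\dots,K$, take a *track* of points $a_{i,-1},a_{i,0},\dots,a_{i,T+1}$ whose increments $d_{i,k}=a_{i,k+1}-a_{i,k}$ satisfy $r\le\|d_{i,k}\|\le2r$. For $0\le k\le T$, the *sites* are the *generators* $a_{i,k}$, the *candidates* $c_{i,k}$ and the *sweepers* $s_{i,k}$, where

$$c_{i,k}=a_{i,k-1}-\tfrac13d_{i,k-1},\qquad s_{i,k}=a_{i,k-1}-\tfrac16d_{i,k-1}.$$

Some candidates will be *marked*. We set $f_j=f_2$ for $j\ge3$. With $\beta_i=i/(4K)$, $H=3(T+1)$ and a small $\eta>0$, we prescribe the following data.

| site | $(f_1,f_2)/\eta$ | $\alpha_0\nabla f_1$ | $\alpha_0\nabla f_2$ |
|---|---|---|---|
| $a_{i,k}$ | $(-k+Hi,\ -k-Hi)$ | $d_{i,k}/3$ | $-d_{i,k}$ |
| $c_{i,k}$, unmarked | $(-k+\beta_i,\ -k-\beta_i)$ | $-d_{i,k-1}/6$ | $0$ |
| $c_{i,k}$, marked | $(-k+\beta_i,\ -k-\beta_i)$ | $-d_{i,k-1}/6$ | $-d_{i,k-1}/6$ |
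| $s_{i,k}$ | $(-k-\frac12,\ -k-\frac12)$ | $0$ | $0$ |

Generators and unmarked candidates have $\theta=0$. Marked candidates have $\theta\le-r^2/(72\alpha_0^2)<-\epsilon$. We put

$$Z^k=\{a_{i,k},c_{i,k}:1\le i\le K\},\qquad X^0=Z^0.$$

**Lemma 5.2.** *Suppose that $F$ has the prescribed data. Then each $Z^k$ consists of incomparable points. If $k<T$, $X^k=Z^k$ and the first visited point is not a marked candidate, then $X^{k+1}=Z^{k+1}$. In this iteration, $F$ is evaluated only at sites, and no candidate is processed after the first visit.*

*Proof.* The table gives the following relations.

- Candidates with the same index $k$ are incomparable.
- Every $s_{i,k}$ dominates every $c_{i',k}$, and every $c_{i,k+1}$ dominates every $s_{i',k}$ and $c_{i',k}$.
- The generator $a_{i,k+1}$ dominates $a_{i,k}$. A generator is incomparable with all candidates, all sweepers and the generators of other tracks.

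Generators and unmarked candidates are stationary, so refinement does not move them.

When $a_{i,k}$ is processed, the step $\alpha_0$ for $I=\{1\}$ inserts $c_{i,k+1}$. This deletes all remaining candidates and sweepers of index $k$. The step $\alpha_0$ for $I=\{2\}$ inserts $a_{i,k+1}$ and deletes $a_{i,k}$, so the other subsets are skipped.

When an unmarked $c_{i,k}$ is processed first, the step $\alpha_0$ for $I=\{1\}$ inserts $s_{i,k}$. This deletes all candidates of index $k$, including $c_{i,k}$, so again the other subsets are skipped.

In both cases, no candidate of $X^k$ survives the first visit. Every generator is processed, and the final list is $Z^{k+1}$. ∎

**Interpolation.** Let $0<\tau\le r/24$, and let $e_1,e_2$ be the first two coordinate vectors. A *stack* with base $b$ is a set of sites of the form $b+te_2$ with $|t|\le r/24$, at mutual distance at least $\tau$, that have the same prescribed Jacobian.

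We call a choice of tracks and marks *admissible* if the sites can be partitioned into stacks whose bases lie in $[-\frac12,\frac74]^n$ and are at least $r/6$ apart, and one of the following holds:

- (S1) each stack consists of its base alone;
- (S2) the $e_2$-component of each prescribed gradient is at most $\tau/\alpha_0$ in absolute value.

**Lemma 5.3.** *There are $L,C,\epsilon_0>0$, depending only on $\alpha_0$, with the following property. Let $\epsilon\le\epsilon_0$, let the tracks and marks be admissible, and let $\eta$ be so small that all prescribed values are at most $\tau^2/\alpha_0$ in absolute value. Then some $C^\infty$ map $F$ has the prescribed data, and $(F,Z^0)\in\mathcal P(L,3\sqrt n,C\epsilon)\subseteq\mathcal P(L,3\sqrt n,1)$.*

*Proof.* Let $\zeta:\mathbb R^n\to[0,1]$ be smooth with a fixed radial profile, supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. Fix $j$ and a stack $S$ with base $b$. Let $g$ be the gradient prescribed for $f_j$ on $S$, and let $\varphi_y$ be the value prescribed at $y\in S$.

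Write $g=g'+g''$, where $g''=0$ under (S1) and $g''=(g^\top e_2)e_2$ under (S2). In both cases, $g'^\top(y-b)=0$ for all $y\in S$. Therefore

$$g'^\top(x-b)\,\zeta\!\left(\frac{12(x-b)}r\right)+\sum_{y\in S}\big(\varphi_y+g''^\top(x-y)\big)\,\zeta\!\left(\frac{2(x-y)}\tau\right)$$

has the required values and gradients on $S$. It is supported within distance $r/12$ of $b$, and the terms of the sum have disjoint supports. We have $\|g'\|\le2r/\alpha_0$, $\|g''\|\le\tau/\alpha_0$ and $|\varphi_y|\le\tau^2/\alpha_0$. Hence its Hessian is $\mathcal O(1/\alpha_0)$ and its values are $\mathcal O(r^2/\alpha_0)$, with absolute constants.

Let $\tilde f_j$ be the sum of these functions over all stacks. Their supports are disjoint and lie in $[-1,2]^n$, so $\tilde f_j$ obeys the same bounds. In particular, $|\tilde f_j|\le\omega$ for all $j$, with $\omega=\mathcal O(\alpha_0\epsilon)$.

Fix a smooth $\vartheta\ge0$ with bounded second derivative that vanishes on $[-1,2]$ and is at least $1$ outside $[-2,3]$. Set $W(x)=\sum_l\vartheta(x_l)$ and $f_j=\tilde f_j+W$. For $x_0\in Z^0$, we have $W\le2\omega$ on $\mathcal L(x_0)$. If $4\omega\le1$, this set lies in $[-2,3]^n$, and on it every objective takes values in $[-\omega,3\omega]$. ∎

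*Proof of Theorem 5.1.* A *shuttle* with anchor $b$ is the track

$$a_k=b+(k\bmod2)\,re_1+k\tau e_2 ,$$

where $k\bmod 2\in\{0,1\}$. Its increments are $\pm re_1+\tau e_2$, with the sign determined by the parity of $k$. Suppose that all or none of its candidates are marked. For small $\tau$, its sites then form six stacks satisfying (S2), with bases

$$b+\lambda re_1,\qquad\lambda\in\{-\tfrac13,-\tfrac16,0,1,\tfrac76,\tfrac43\}.$$

Within each case below, all instances use the same $\tau$ and $\eta$.

*Case (ii).* Take $K=M$ shuttles with distinct anchors in $2r\mathbb Z^n\cap[0,1]^n$. Let $F_0$ be the instance without marks. Let $F_i$ be the instance in which exactly the candidates of track $i$ are marked. All these choices are admissible for small $\tau$.

Fix the random bits, and run iterations $0,\dots,T-1$ on $F_0$. By Lemma 5.2, the Jacobian is obtained at no more than $q+1$ candidates per iteration. These candidates belong to at most $(q+1)T$ tracks.

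If $i$ is any other track, the rule receives the same information on $F_i$ as on $F_0$, and it makes the same choices. The run on $F_i$ thus has $X^k=Z^k$ for all $k\le T$. Each of these lists contains a marked candidate, so (5.1) holds. Averaging over $i$ and the random bits, we find an $i$ for which (5.1) has probability at least $1-(q+1)T/K\ge\frac12$.

*Case (i).* Take $K=2(q+1)T$ shuttles. In $F_0$, track $i$ has anchor $i(T+3)\tau e_2$ and nothing is marked. To obtain $F_i$, translate track $i$ by $2re_1$ and mark its candidates. For small $\tau$, all unmarked tracks share six stacks, and the marked track uses six more. These choices are admissible, however large $K$ is.

Identify the sites of different instances through their indices. Their objective values agree, and their values of $\theta$ differ only at marked candidates. An objective-space rule therefore cannot distinguish $F_i$ from $F_0$ before it inspects or processes a candidate of track $i$. The argument of case (ii) applies.

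*Case (iii).* The grid $r\mathbb Z^n\cap[0,1]^n$ has at least $M$ vertices and has a Hamiltonian path. Cut from this path $K=q+2$ disjoint tracks of $T+3$ consecutive vertices. The sites are at least $r/6$ apart, so every marking is admissible under (S1).

Run iterations $0,\dots,T-1$ on the instance without marks. Then mark every candidate whose Jacobian was not obtained. By Lemma 5.2, each $Z^k$ with $k\le T$ contains at least one such candidate. The rule receives the same information on the marked instance, so the lists are unchanged. This gives (5.1), with $|X^k|=2K=2q+4$. ∎

**Remark 5.4.** By Lemma 5.3, these instances have $\Delta=\mathcal O(\epsilon)$. If $\sigma_k\le\epsilon$ for all $k$, then (2.1) shows that the rule of [8] has $N_\epsilon=\mathcal O(1)$ on each of them, uniformly in $\epsilon$ and $n$. The delay is thus caused by the order alone. In case (iii) with $q=0$, inspecting a list of four points would remove a delay of order $\epsilon^{-n/2}$.

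Cases (i) and (ii) use large initial lists. By Remark 3.3, a lower bound of this size for randomized rules cannot hold on these instances with lists of bounded size.

### 5.2. Upper bounds

The following rule adapts the optimistic selection of Piyavskii [12] and Shubert [14]. It depends on a distance, which is one of

$$\operatorname{dist}_X(x,y)=\|x-y\|,\qquad\operatorname{dist}_F(x,y)=\|F(x)-F(y)\|_\infty .$$

**Optimistic rule.** Let $\bar q=\max\{q,1\}$. Keep a set $P$, initially empty, and define

$$U(x)=\min_{p\in P}\big\{\|v(p)\|+\operatorname{dist}(x,p)\big\},$$

with $U=+\infty$ while $P$ is empty. At iteration $k$, repeat $\bar q$ times: pick a maximizer of $U$ over $X^k$, compute its Jacobian, and add it to $P$. Visit first the least stationary of these $\bar q$ picks, and then the other points in any order.

The rule has budget $q$. When $q=0$, its only pick is processed immediately, so that Jacobian is needed anyway. The rule uses neither $\epsilon$ nor $L$. With $\operatorname{dist}_F$, it is an objective-space rule.

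**Theorem 5.5.** *Run FD with the optimistic rule on an instance in $\mathcal P(L,R,\Delta)$, and let $\epsilon>0$. Then*

$$N_\epsilon\le\frac{Q}{\bar q}+\left(\frac{8\Delta}{\varrho\,\xi^2}\right)^m+\big|\{k:\sigma_k\ge\xi^2/8\}\big|\tag{5.2}$$

*in each of the following cases:*

*(i) $\operatorname{dist}=\operatorname{dist}_X$, $\xi=\sqrt{2\epsilon}/\max\{1,L\}$ and $Q=(1+4R/\xi)^n$;*

*(ii) the objectives are convex, $\operatorname{dist}=\operatorname{dist}_F$, $\xi=\epsilon/(L\max\{1,2R\})$ and $Q=(1+2\Delta/\xi)^m$.*

*In both cases, $\sigma_k\to0$ implies $\Theta(X^k)\to0$.*

*Proof.* We first show that $U(y)\ge\xi$ for every list point $y$ with $\theta(y)<-\epsilon$. Let $p\in P$. In case (i),

$$\sqrt{2\epsilon}<\|v(y)\|\le\|v(p)\|+L\|y-p\|,$$

which gives the claim.

In case (ii), put $y^+=y+v(y)/L$. The descent lemma gives $F(y^+)\le F(y)-(\epsilon/L)\mathbf 1$, so $y^+\in\mathcal L(x_0)$. Write $-v(p)=\sum_j\lambda_j\nabla f_j(p)$, with $\lambda$ in the unit simplex. By convexity, $\lambda^\top F(y^+)\ge\lambda^\top F(p)-2R\|v(p)\|$. Hence

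$$\epsilon/L\le\|F(y)-F(p)\|_\infty+2R\|v(p)\|,$$

and the claim follows.

Now consider an iteration with $\Theta(X^k)<-\epsilon$ and $\sigma_k<\xi^2/8$. By the claim, every pick has $U\ge\xi$ when it is chosen. There are two possibilities.

Suppose that some pick has $\|v\|\ge\xi/2$. Then the first visited point has $\theta\le-\xi^2/8<-\sigma_k$, and it is refined. By Lemma 2.3, the number of such iterations is at most the second term of (5.2).

Otherwise, all $\bar q$ picks have $\|v\|<\xi/2$. Consider all picks made in iterations of this second kind. If $p$ was picked before $x$, then

$$\xi\le U(x)\le\|v(p)\|+\operatorname{dist}(x,p),$$

so $\operatorname{dist}(x,p)>\xi/2$. A volume comparison shows that there are at most $Q$ such picks. It takes place in the ball of radius $R$ in case (i), and in the cube of side $\Delta$ in case (ii). Thus there are at most $Q/\bar q$ iterations of the second kind, and (5.2) follows.

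If $\sigma_k\to0$, the bound is finite for every $\epsilon>0$, so $\Theta(X^k)\to0$. ∎

Combining the two theorems gives the exact order of the worst case.

**Corollary 5.6.** *Fix $m\ge2$, $n\ge2m$, $q\ge0$ and the parameters of FD, with $\sigma_k=0$ for all $k$. Let $L$ be as in Theorem 5.1. There are $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$,*

$$c_1\,\epsilon^{-n/2}\ \le\ \inf_{\text{rules with budget }q}\ \ \sup_{\mathcal P(L,3\sqrt n,1)}\ \mathbb E\,N_\epsilon\ \le\ c_2\,\epsilon^{-n/2}.$$

*The same bounds hold if the infimum is restricted to deterministic rules. If it is restricted to objective-space rules, its value is $+\infty$.*

*Proof.* The lower bound and the last assertion follow from Theorem 5.1(ii) and (i). The upper bound follows from Theorem 5.5(i), since the optimistic rule is deterministic and $\epsilon^{-m}\le\epsilon^{-n/2}$ for $\epsilon\le1$. ∎

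**Remark 5.7.** Corollary 5.6 also holds for the first index $k$ with $\Theta(X^k)\ge-\epsilon$. This index is at most $N_\epsilon$, and it exceeds $T$ under (5.1).

Nonconvexity is essential in Theorem 5.1. For convex objectives and zero thresholds, Theorem 5.5(ii) gives an objective-space rule with budget $0$ and $N_\epsilon=\mathcal O(\epsilon^{-2m})$. The constant depends on $L$, $R$ and $\Delta$, but not on $n$.

## 6. Conclusions

We have examined what the ordering assumption of [8] contributes to the guarantees for Front Descent. Oldest-first, newest-first and uniformly random order can all lose set-wise convergence, even on strongly convex problems. With vanishing thresholds, convergence can be recovered without any additional Jacobian. The dimension-free bound $\mathcal O(\epsilon^{-m})$ cannot be recovered on nonconvex problems with any fixed inspection budget: for $n\ge2m$, the best possible exponent is $n/2$.

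These lower bounds concern the immediate filtering used by FD. They do not apply to methods that refine every point before filtering, such as the main method of [3]. Theorem 4.1 also relies on exact arithmetic and zero thresholds. We do not know whether random order can fail on a strongly convex problem when the threshold is a positive constant.
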